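\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\du}{\mathrm{d}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Rall}{\mathcal{R}_{\mathrm{all}}}
\newcommand{\Rst}{\mathcal{R}_{\mathrm{state}}}
\newcommand{\Rew}{\mathcal{R}_{\mathrm{EW}}}

\title{Regret of the Best Prior for Online Learning of Quantum States with Logarithmic Loss: No Quantum State Is a Minimax Predictor in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

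\begin{document}
\maketitle

\begin{abstract}
In online portfolio selection, a minimax-optimal algorithm is obtained by conditioning a probability distribution on the past. We show that the quantum analogue of this fact is false. For online learning of $d$-dimensional quantum states with logarithmic loss over $T$ rounds, we consider every algorithm obtained by conditioning a possibly entangled state of $T$ systems. This class contains Exponential Weights with any prior. We determine its optimal regret, including the leading constant, whenever $d$ and $T/d$ tend to infinity. Exponential Weights with explicit priors attains this value, so entanglement does not help. The value nevertheless exceeds the minimax regret at every horizon $T=d^a$ with $a>1$. At $T=d^3\log d$, the best state has regret $(1/4+o(1))\,d^2\log d$, whereas a barrier algorithm has regret at most $(1/2+o(1))\,d^2\log\log d$. As an application, we lower the threshold in a recent confidence sequence for matrix means.
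\end{abstract}

\section{Introduction}

The states of a $d$-level quantum system form the set $\D_d$ of \emph{density matrices}, the positive semidefinite $d\times d$ matrices of trace one. A joint state of $T$ such systems is a density matrix $\Omega$ on $(\C^d)^{\otimes T}$. If the systems are measured one at a time, the \emph{Born rule} assigns probability $\tr[\Omega(A_1\otimes\cdots\otimes A_T)]$ to the outcomes whose measurement operators are $A_1,\dots,A_T$.

\emph{Online learning of quantum states (OLQS)} with logarithmic loss is the following game between Physicist and Nature \citep{Lin2021,Zimmert2022}. For $t=1,\dots,T$:
\begin{itemize}
\item Physicist chooses $\rho_t\in\D_d$;
\item Nature reveals a non-zero positive semidefinite matrix $A_t$;
\item Physicist pays $-\log\tr(A_t\rho_t)$.
\end{itemize}
Performance is measured by
\[
\operatorname{Regret}_T\coloneqq\max_{\rho\in\D_d}\sum_{t=1}^T\log\tr(A_t\rho)-\sum_{t=1}^T\log\tr(A_t\rho_t),
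\]
which does not depend on the scale of each $A_t$. Restricting all matrices to be diagonal gives the \emph{classical case}, the online portfolio selection problem of \citet{Cover1991}.

Several regret bounds are known. Q-Soft-Bayes achieves $2\sqrt{dT\log d}+\log d$ \citep{Lin2021}. Exponential Weights achieves $O(d^2\log T)$ \citep{Zimmert2022}, and Q-VB-FTRL achieves $O(d^2\log(d+T))$ \citep{Tseng2025}. \citet{Li2026} showed that the exponent of $d$ in the last two bounds cannot be lowered. They also proved the bound $\log\binom{T+d^2-1}{T}$ for Exponential Weights with the uniform prior, and built confidence sequences from it. \citet[Section 10.30.21]{Senge2026} reports a lower bound of the form $\frac{d^2-1}{2}\log T-c_d$ for all algorithms.

The uniform prior is not the best one even in the classical case. To ask for the best prior in OLQS, we allow Physicist to start from any \emph{prior state} $\Omega$ on $(\C^d)^{\otimes T}$ and to play the conditional state of the next system. That is, $\rho_t$ is defined by
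\begin{equation}\label{eq_condition}
\tr(X\rho_t)=\frac{\tr[\Omega(A_1\otimes\cdots\otimes A_{t-1}\otimes X\otimes I_d^{\otimes(T-t)})]}{\tr[\Omega(A_1\otimes\cdots\otimes A_{t-1}\otimes I_d^{\otimes(T-t+1)})]},\quad\text{for all }X .
\end{equation}
The cumulative loss then telescopes to $-\log\tr[\Omega(A_1\otimes\cdots\otimes A_T)]$. If a denominator vanishes, the loss is already infinite.

The choice $\Omega=\int\sigma^{\otimes T}\,\du\pi(\sigma)$ gives Exponential Weights with prior $\pi$ and learning rate $1$, also known as Bayesian mean estimation \citep{BlumeKohout2010}. This is the only learning rate that we consider. Other choices of $\Omega$ give mixtures of time-varying strategies, or entangled priors.

In the classical case, \eqref{eq_condition} loses nothing:
\begin{itemize}
\item The exactly minimax algorithm of \citet{Ordentlich1998} has this form, with a diagonal $\Omega$.
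\item As $T/d\to\infty$, the minimax regret and the regret of the Dirichlet-$(1/2,\dots,1/2)$ prior are both asymptotic to $\frac{d-1}{2}\log(T/d)$ \citep{Cover1996,Szpankowski2012}.
\end{itemize}
This suggests a question that does not seem to have been studied:
\begin{quote}
What is the regret of the best prior in OLQS? Does some prior state, entangled if necessary, attain the minimax regret?
\end{quote}

Let $\Rall\le\Rst\le\Rew$ denote the infimum of the worst-case regret over all algorithms, over all prior states, and over all priors for Exponential Weights, respectively. In each case the choice may depend on $d$ and $T$. For $\tau>0$, define
\[
\varphi(\tau)\coloneqq\max_{0<y\le1}\ \min_{0<x\le y}\left\{(1-y)x+\frac\tau2\left(\frac1x-\frac1y\right)\right\}.
\]
This function is positive, and it equals $1/4$ for $\tau\ge1/4$. Our main result answers the first part of the question.

\begin{theorem}\label{thm_main}
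Let $d\to\infty$ and $T/d\to\infty$. Then $\Rst$ and $\Rew$ both equal $1+o(1)$ times
\[
\begin{dcases}
\sqrt{dT\log(T/d)}, & \text{if } T/(d^3\log d)\to0,\\
\varphi(\tau)\,d^2\log d, & \text{if } T/(d^3\log d)\to\tau\in(0,\infty),\\
\frac{d^2}{2}\left(\log\frac{T}{d^3}+\frac{\log^2d}{\log(T/d)}\right), & \text{if } T/(d^3\log d)\to\infty.
\end{dcases}
\]
In particular, by passing to subsequences, $\Rew/\Rst\to1$ in all cases.
\end{theorem}

The earlier upper bounds are too large to settle the second part, so we prove the following benchmark.

\begin{theorem}\label{thm_barrier}
If $T\ge d$, then $\Rall\le14\sqrt{dT}$. If $T\ge d^3$, then $\Rall\le\frac{d^2}{2}\log\frac{T}{d^3}+10d^2$.
\end{theorem}

Dividing the bounds gives a negative answer; see also Table~\ref{table_rates}.

\begin{corollary}\label{cor_gap}
As $d\to\infty$, the ratio $\Rst/\Rall$ is at least
\begin{enumerate}
\item a positive constant times $\sqrt{\log d}$, if $T=\lceil d^a\rceil$ with fixed $1<a\le3$;
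\item $(1/2-o(1))\log d/\log\log d$, if $T=\lceil d^3\log d\rceil$;
\item $1+\frac{1}{(a-1)(a-3)}-o(1)$, if $T=\lceil d^a\rceil$ with fixed $a>3$.
\end{enumerate}
\end{corollary}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Horizon & Earlier upper bound & Best prior state & Theorem~\ref{thm_barrier}\\
\hline
$d\ll T\le d^3$ & $2\sqrt{dT\log d}$ & $\sqrt{dT\log(T/d)}$ & $O(\sqrt{dT})$\\
\hline
$T=d^3\log d$ & $d^2\log d$ & $\frac14d^2\log d$ & $\frac12d^2\log\log d$\\
\hline
$T=d^a$, $a>3$ & $(a-2)d^2\log d$ & $\frac{(a-2)^2}{2(a-1)}d^2\log d$ & $\frac{a-3}{2}d^2\log d$\\
\hline
\end{tabular}
\caption{Leading terms as $d\to\infty$. The earlier bound is that of \citet{Lin2021} in the first row and that of \citet{Li2026} in the others. The third column is both an upper and a lower bound.}
\label{table_rates}
\end{table}

The gap arises as follows. Nature plays random rank-one matrices inside a random $k$-dimensional subspace. A candidate state of rank $r$ is useful only if it lies very nearly in this subspace, and locating the subspace to that precision costs $(d-k)r$ times a logarithm. A smaller rank lowers this cost, but loses about $\frac12(1/r-1/k)$ per round against the maximally mixed state of the subspace. The classical case has no such trade-off, because there are only $2^d$ coordinate subspaces. We make the argument rigorous by Schur--Weyl duality, which handles entangled priors at no extra cost.

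Optimal priors for quantum data compression were studied by \citet{Krattenthaler2000} and \citet{Hayashi2010}. There, $d$ is fixed and the criterion is the quantum relative entropy between $\rho^{\otimes T}$ and $\Omega$, so every strategy is a state by definition. The closest phenomenon that we know of in online learning is due to \citet{Rakhlin2015}: for logarithmic loss over a Hilbert ball, a barrier algorithm beats the bounds obtained from coverings.

\paragraph{Notation}
Throughout, $d\ge2$. We write $M^*$, $\|M\|$, and $\|M\|_2$ for the conjugate transpose, operator norm, and Frobenius norm of $M$. Matrix inequalities refer to the positive semidefinite order, and scalar functions act on Hermitian matrices through their eigenvalues. We set $x_+\coloneqq\max\{x,0\}$. The Kullback--Leibler divergence between the laws of $Y$ and $Y_0$ is $\KL(Y,Y_0)$. The constants $C$, and those in $O(\cdot)$, are absolute.

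\section{Preliminaries on Schur--Weyl Duality and Gaussian Measurements}

A unitary $U$ on $\C^k$ acts on $(\C^k)^{\otimes T}$ as $U^{\otimes T}$, and the symmetric group permutes the factors. We use the following standard facts; see, for example, \citet{Fulton1991}.

\begin{theorem}[Schur--Weyl duality]\label{thm_sw}
The space $(\C^k)^{\otimes T}$ is an orthogonal sum of subspaces $\mathcal U^k_\lambda\otimes\mathcal S_\lambda$, indexed by the partitions $\lambda=(\lambda_1,\dots,\lambda_k)$ of $T$ into at most $k$ parts. The summands are irreducible and pairwise inequivalent under the joint action. The summand $\lambda$ is the isotypic component of the irreducible representation $\mathcal S_\lambda$ of the symmetric group. It contains a unit vector $w_\lambda$ such that
\[
\diag(x_1,\dots,x_k)^{\otimes T}w_\lambda=x_1^{\lambda_1}\cdots x_k^{\lambda_k}\,w_\lambda,\quad\text{for all }x .
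\]
Moreover, $\dim\mathcal U_\lambda^k=c_\lambda\prod_{i}\prod_{j=1}^{\lambda_i}(k+j-i)$, where $c_\lambda$ does not depend on $k$.
\end{theorem}

Let $\Pi_\lambda^k$ be the projection onto the summand $\lambda$. By Schur's lemma, an operator that commutes with both actions is a linear combination of these projections.

\begin{lemma}\label{lem_subspace}
Let $V\colon\C^k\to\C^d$ be a Haar-random isometry. Then
\[
\E\left[V^{\otimes T}\,\Pi_\lambda^k\,(V^*)^{\otimes T}\right]\le\prod_{i=1}^k\left(1+\frac{\lambda_i}{d}\right)^{-(d-k)}\Pi_\lambda^d .
\]
\end{lemma}

\begin{proof}
The map $V^{\otimes T}$ intertwines the permutation actions, so the expectation is supported on the range of $\Pi^d_\lambda$. It commutes with both actions, and is therefore a multiple of $\Pi_\lambda^d$. Comparing traces, the multiple is
\[
\frac{\dim\mathcal U^k_\lambda}{\dim\mathcal U_\lambda^d}
=\prod_{i=1}^k\prod_{j=1}^{\lambda_i}\frac{k+j-i}{d+j-i}
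\le\prod_{i=1}^k\prod_{j=1}^{\lambda_i}\frac{k+j-1}{d+j-1}
=\prod_{i=1}^k\prod_{a=k}^{d-1}\frac{a}{a+\lambda_i}.
\]
Each of the last factors is at most $(1+\lambda_i/d)^{-1}$.
\end{proof}

Let $\nu$ be the standard complex Gaussian measure on $\C^k$, so that $\int zz^*\,\du\nu=I_k$. For Hermitian $H$ with $I_k+H>0$, Gaussian integration gives
\begin{equation}\label{eq_gauss}
\int zz^*\,\eu^{-z^*Hz}\,\du\nu(z)=\frac{(I_k+H)^{-1}}{\det(I_k+H)} .
\end{equation}
For $\sigma\in\D_k$, let $\mathsf P_\sigma$ be the law of independent vectors $z_1,\dots,z_T$, each with density $z^*\sigma z$ with respect to $\nu$. These are the outcomes of the measurement $zz^*\,\du\nu(z)$ on $T$ copies of $\sigma$. Define
\[
\hat\sigma\coloneqq\frac1T\sum_{t=1}^Tz_tz_t^*-I_k .
\]

\begin{lemma}\label{lem_estimate}
There is an absolute constant $C_0\ge1$ such that, for all $k\le d\le T$ and $\sigma\in\D_k$,
\[
\mathsf P_\sigma\left(\|\hat\sigma-\sigma\|\le\delta\right)\ge\frac12,\quad\text{where }\delta\coloneqq C_0\sqrt{d/T}.
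\]
\end{lemma}

\begin{proof}
Wick's formula gives $\E_\sigma[z_1z_1^*]=I_k+\sigma$. For any unit vector $u$, the Cauchy--Schwarz inequality gives
\[
\E_\sigma\,\eu^{|u^*z_1|^2/4}\le\left(\int(z^*\sigma z)^2\,\du\nu\right)^{1/2}\left(\int\eu^{|u^*z|^2/2}\,\du\nu\right)^{1/2}\le2 .
\]
Bernstein's inequality for sub-exponential variables hence bounds $\mathsf P_\sigma(|u^*(\hat\sigma-\sigma)u|>\delta/2)$ by $2\eu^{-cT\min\{\delta,\delta^2\}}\le2\eu^{-cC_0d}$, for an absolute $c>0$. The norm $\|\hat\sigma-\sigma\|$ is at most twice the maximum of $|u^*(\hat\sigma-\sigma)u|$ over a $1/4$-net of the sphere. There is such a net with at most $9^{2k}$ points, and a union bound completes the proof.
\end{proof}

\section{Regret Lower Bound for Arbitrary Prior States}

We first reduce the lower bound to a minimization over probability vectors. Evaluating on the highest-weight vector $w_\lambda$, as we do below, is a device from the large-deviation analysis of \citet{Keyl2001}.

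Fix $k\le d\le T$ and $\theta\ge\delta$. For a probability vector $\omega\in\mathbb R^k$, define
\begin{align*}
a(\omega)&\coloneqq(d-k)\sum_{i=1}^k\log\left(1+\frac{T\omega_i}{d}\right),\\
b(\omega)&\coloneqq\sup_{h\in(-1,\infty)^k}\ \sum_{i=1}^k\left[(1+\omega_i)\log(1+h_i)-\left(1+\frac1k\right)h_i-\theta|h_i|\right].
\end{align*}

\begin{proposition}\label{prop_basic}
Let $\sigma_1,\dots,\sigma_m\in\D_k$ satisfy $\|\sigma_j-I_k/k\|\le\theta-\delta$ for all $j$, and $\|\sigma_i-\sigma_j\|>2\delta$ for $i\ne j$. Then
\[
\Rst\ge\log\frac m2+\inf_\omega\left\{a(\omega)+Tb(\omega)\right\}.
\]
\end{proposition}

\begin{proof}
Suppose that $\Omega$ has worst-case regret $R<\infty$. For every sequence,
\begin{equation}\label{eq_dominate}
\max_{\rho\in\D_d}\prod_{t=1}^T\tr(A_t\rho)\le\eu^R\,\tr[\Omega(A_1\otimes\cdots\otimes A_T)].
\end{equation}
Put $A_t=Vz_tz_t^*V^*$, with $V$ as in Lemma~\ref{lem_subspace}. We average \eqref{eq_dominate} over $V$ and integrate it with respect to $\nu^{\otimes T}$ over the set
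\[
\mathcal E\coloneqq\{(z_1,\dots,z_T):\|\hat\sigma-I_k/k\|\le\theta\}.
\]
The sets $\{\|\hat\sigma-\sigma_j\|\le\delta\}$ are disjoint subsets of $\mathcal E$. On the $j$-th of them, take $\rho=V\sigma_jV^*$. Lemma~\ref{lem_estimate} then shows that the left side integrates to at least $m/2$. Since $\Omega$ is a density matrix, we obtain
\begin{equation}\label{eq_dual}
\frac m2\le\eu^R\tr(\Omega M)\le\eu^R\|M\|,
\end{equation}
where
\[
M\coloneqq\E\left[V^{\otimes T}M_k(V^*)^{\otimes T}\right],\qquad M_k\coloneqq\int_{\mathcal E}z_1z_1^*\otimes\cdots\otimes z_Tz_T^*\,\du\nu^{\otimes T}.
\]

The set $\mathcal E$ is invariant under permutations of the vectors and under a common unitary. Hence $M_k=\sum_\lambda m_\lambda\Pi_\lambda^k$ with $m_\lambda\ge0$. Fix $h\in(-1,\infty)^k$, and let $H=\diag(h)$ and $q=\sum_i[(1+1/k)h_i+\theta|h_i|]$. On $\mathcal E$, we have $\sum_tz_t^*Hz_t\le Tq$. The indicator of $\mathcal E$ is thus at most $\exp(Tq-\sum_tz_t^*Hz_t)$, and \eqref{eq_gauss} yields
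\[
M_k\le\eu^{Tq}\det(I_k+H)^{-T}\left((I_k+H)^{-1}\right)^{\otimes T}.
\]
Evaluating both sides on $w_\lambda$ gives $m_\lambda\le\eu^{Tq}\prod_i(1+h_i)^{-T-\lambda_i}$. Optimizing over $h$ gives $m_\lambda\le\eu^{-Tb(\lambda/T)}$. By Lemma~\ref{lem_subspace},
\[
M\le\sum_\lambda\eu^{-a(\lambda/T)-Tb(\lambda/T)}\,\Pi_\lambda^d .
\]
The projections are mutually orthogonal, so the claim follows from \eqref{eq_dual}.
\end{proof}

Two quantities describe the resulting bounds. With $L\coloneqq\frac12\log(T/d)$, the first is
\begin{equation}\label{eq_lambda1}
\Lambda_1\coloneqq\max_{k\in\{1,\dots,d\}}\ \min_{0<r\le k}f_k(r),\qquad f_k(r)\coloneqq(d-k)rL+\frac T2\left(\frac1r-\frac1k\right)_+ ,
\end{equation}
where $r$ is real. For the second, suppose that $T\ge d^3$ and consider the concave quadratic
\[
g(k)\coloneqq\frac{k^2}{2}\log\frac T{d^3}+k(d-k)\log\frac T{d^2}=kd\log\frac T{d^2}-k^2L .
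\]
Its real maximizer is $k_\star=d\log(T/d^2)/\log(T/d)\in[d/2,d)$, and we set
\[
\Lambda_2\coloneqq g(k_\star)=\frac{d^2}{2}\left(\log\frac{T}{d^3}+\frac{\log^2d}{\log(T/d)}\right).
\]

\begin{theorem}\label{thm_lower}
If $T\ge16d$, then $\Rst\ge\Lambda_1-O(\sqrt{dT})$. If $T\ge Cd^3\log d$ for a sufficiently large $C$, then $\Rst\ge\Lambda_2-O(d^2+\log T)$.
\end{theorem}

\begin{proof}
\emph{First claim.} Let $x\coloneqq\sqrt{d/T}=\eu^{-L}\le1/4$. Since $L\le\eu^{L/2}$, we have
\begin{equation}\label{eq_small}
dLx^{-1/2}\le\sqrt{dT}.
\end{equation}
Let $k$ attain the maximum in \eqref{eq_lambda1}. If $k<x^{-1/2}$, then $\Lambda_1\le f_k(k)\le\sqrt{dT}$, and the claim holds because $\Rst\ge0$. Otherwise, apply Proposition~\ref{prop_basic} with $\theta=\delta=C_0x$, $m=1$, and $\sigma_1=I_k/k$.

Given $\omega$, define
\[
u_i\coloneqq\min\{1,\omega_i/x\},\qquad n\coloneqq\sum_iu_i,\qquad r\coloneqq\max\{n,x^{-1/2}\}\le k .
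\]
The number $n$ plays the role of a rank. By concavity, $\log(1+T\omega_i/d)\ge u_i\log(1+Tx/d)\ge u_iL$. Together with \eqref{eq_small}, this gives
\[
a(\omega)\ge(d-k)nL\ge(d-k)rL-\sqrt{dT}.
\]

To bound $b(\omega)$, take $h_i=(u_i-n/k)/r$. Then $\sum_ih_i=0$, $|h_i|\le\sqrt x\le1/2$, and $\sum_i|h_i|\le2$. Since $\omega_i(1-u_i)\le xu_i$, $u_i^2\le u_i$, and $n\le r$, we also have
\[
\sum_i\omega_ih_i\ge\frac{1-n/k}{r}-x,\qquad\sum_ih_i^2\le\frac{1-n/k}{r}.
\]
For $|y|\le1/2$, both $\log(1+y)\ge y-y^2/2-|y|^3$ and $\log(1+y)\ge y-y^2$ hold. Therefore,
\begin{align*}
b(\omega)&\ge\sum_i\omega_ih_i-\frac12\sum_ih_i^2-\sum_i|h_i|^3-\sum_i\omega_ih_i^2-2\theta\\
&\ge\frac{1-n/k}{2r}-(4+2C_0)x\ \ge\ \frac12\left(\frac1r-\frac1k\right)-(4+2C_0)x .
\end{align*}
As $Tx=\sqrt{dT}$, it follows that $a(\omega)+Tb(\omega)\ge f_k(r)-O(\sqrt{dT})\ge\Lambda_1-O(\sqrt{dT})$.

\emph{Second claim.} Take $k=\lceil k_\star\rceil$ and $\theta=1/(2k)$. For large $C$, the assumption on $T$ ensures that
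\begin{equation}\label{eq_large}
\delta\le\frac1{4k},\qquad\frac{T}{128d^2}\ge d\log\frac T{d^2}.
\end{equation}
The trace-one Hermitian matrices within operator-norm distance $1/(4k)$ of $I_k/k$ form a ball of dimension $k^2-1$ inside $\D_k$. Let $\sigma_1,\dots,\sigma_m$ be a maximal subset with pairwise distances greater than $2\delta$. Comparing volumes gives $m\ge(8k\delta)^{-(k^2-1)}$, so
\[
\log m\ge\frac{k^2-1}{2}\log\frac{T}{d^3}-O(d^2).
\]

Now fix $\omega$. If $\omega_i>1/(4k)$, set $h_i=0$. Such an index contributes at least $(d-k)\log(T/(4d^2))$ to $a(\omega)$. If $\omega_i\le1/(4k)$, set $h_i=-1/(16k)$. The corresponding summand in $b(\omega)$ is at least
\[
|h_i|\left(\frac1k-\omega_i-\theta\right)-2h_i^2\ge\frac1{128k^2}.
\]
By \eqref{eq_large}, each of the $k$ indices thus contributes at least $(d-k)\log(T/(4d^2))$ to $a(\omega)+Tb(\omega)$. Proposition~\ref{prop_basic} yields $\Rst\ge g(k)-O(d^2+\log T)$. Finally, $g(k)=\Lambda_2-(k-k_\star)^2L\ge\Lambda_2-L$.
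\end{proof}

\section{Matching Priors for Exponential Weights}

All of our priors are mixtures of laws of $Y_0Y_0^*/\|Y_0\|_2^2$, where $Y_0$ is a Gaussian $d\times r$ matrix. When the entries of $Y_0$ are independent standard complex Gaussians, this law is the \emph{induced measure} $\pi_r$ \citep{Zyczkowski2001}. The uniform prior is $\pi_d$.

We bound the regret by a Gaussian change of measure, as in \citet{Kakade2004}. We combine it with random rank reduction, which has been used for similar logarithmic objectives by \citet{Barvinok2014} and \citet{Anari2017}.

Fix a sequence $A_1,\dots,A_T$, and let $\rho$ be a best state in hindsight. Fix a threshold $\gamma>0$ and an integer $r\ge4$. Let $k$ be the number of eigenvalues of $\rho$ that exceed $\gamma$. Define a $d\times r$ matrix $B$ as follows.
\begin{itemize}
\item If $r\ge k$, let $B$ be any matrix with $BB^*=(\rho-\gamma I_d)_+$. Set $\varepsilon_{r,k}\coloneqq0$.
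\item If $r<k$, write $(\rho-\gamma I_d)_+=B_0B_0^*$ with $B_0\in\C^{d\times k}$, and let $B=\sqrt{k/r}\,B_0U$ for a Haar-random isometry $U\in\C^{k\times r}$. Set
\[
\varepsilon_{r,k}\coloneqq\sum_{j=r}^{k-1}\left[\frac1j-\log\left(1+\frac1j\right)\right]\le\frac12\left(\frac1r-\frac1k\right)+\frac1{2r^2}.
\]
\end{itemize}
With an independent standard complex Gaussian matrix $Z\in\C^{d\times r}$, let
\[
\Gamma\coloneqq\min\{\rho,\gamma\}+\frac rTI_d,\qquad Y\coloneqq B+\frac{\Gamma^{1/2}Z}{\sqrt r}.
\]
Then $\E[YY^*]=\rho+(r/T)I_d$. Among the eigenvalues $\Gamma_i$ of $\Gamma$, there are $k$ that are at least $\gamma$, and the others are at least $r/T$. The next lemma is proved in Appendix~\ref{app_change}.

\begin{lemma}\label{lem_change}
Let $Y_0$ be an almost surely non-zero random $d\times r$ matrix. On the given sequence, Exponential Weights whose prior is the law of $Y_0Y_0^*/\|Y_0\|_2^2$ satisfies
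\[
\operatorname{Regret}_T\le\KL(Y,Y_0)+T\varepsilon_{r,k}+\frac{4Td\gamma}{r}+2dr .
\]
\end{lemma}

The prior must not depend on the sequence, but our choice of $r$ will. We therefore mix over $r$. A mixture that gives weight $w$ to a prior has regret at most $\log(1/w)$ larger than that prior on every sequence.

\begin{theorem}\label{thm_upper}
If $L\ge3$, then Exponential Weights with the prior $\sum_{r\ge1}\pi_r/(r(r+1))$, which does not depend on $T$, has regret at most $\Lambda_1+O(\sqrt{dT}\log L)$. If $d\ge16$ and $T\ge d^3$, then $\Rew\le\Lambda_2+O(d^2)$.
\end{theorem}

\begin{proof}
\emph{First claim.} Let $s\coloneqq\sqrt{T/d}=\eu^L$, so that $ds=T/s=\sqrt{dT}$. Take $\gamma=1/(dL)$; then $k\ge1$. Project a minimizer of $f_k$ over $(0,k]$ onto the interval $[s/L,s]$, and round up to obtain $r$. Then $4\le s/L\le r\le2s$. Projection increases $f_k$ by at most $ds$, and rounding increases it by at most $dL$. Hence
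\[
f_k(r)\le\Lambda_1+2\sqrt{dT}.
\]

Let $Y_0$ have independent complex Gaussian entries of variance $v=1/\sqrt{dT}$, which gives the prior $\pi_r$. Conditionally on $B$, the matrix $Y$ is Gaussian. Convexity of the divergence and the formula for Gaussian laws give
\[
\KL(Y,Y_0)\le\frac{\E\|Y\|_2^2}{v}-dr+r\sum_{i=1}^d\log\frac{rv}{\Gamma_i}\le2\sqrt{dT}+rk\log(2L)+r(d-k)L .
\]
Here we used $\E\|Y\|_2^2\le2$, $rv/\gamma=rL/s\le2L$, and $Tv=\eu^L$. Each of $T/r^2$, $Td\gamma/r$, $dr$, and the mixing cost $\log(r(r+1))$ is $O(\sqrt{dT})$. By Lemma~\ref{lem_change}, the regret is at most $f_k(r)+O(\sqrt{dT}\log L)$.

\emph{Second claim.} Take $\gamma=d^2/T$ and $r=\max\{k,\lfloor d/4\rfloor\}$. Then $\max\{4,d/5\}\le r\le d$, and $\varepsilon_{r,k}=0$. Lemma~\ref{lem_change} bounds the regret by $\KL(Y,Y_0)+22d^2$.

Let $\mathcal L_r$ consist of the $d\times r$ matrices with real diagonal and zeros above the diagonal. It is a real subspace of dimension $2dr-r^2$. Multiplying $B$ on the right by a unitary, we may assume that $B\in\mathcal L_r$. Identify $\C^{d\times r}$ with $\mathbb R^{2dr}$. Let $Y_0$ be a centered Gaussian whose covariance is $v_1/2$ on $\mathcal L_r$ and $v_2/2$ on its orthogonal complement, where
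\[
v_1\coloneqq\frac{6}{d^2}\ \ge\ v_2\coloneqq\frac{6d}{T}.
\]
Since $\Gamma/r\le v_2I_d$, the covariance of $Y$ is dominated by that of $Y_0$. The trace term in the Gaussian divergence is thus non-positive, and
\begin{align*}
\KL(Y,Y_0)&\le\frac{\|B\|_2^2}{v_1}+\frac{2dr-r^2}{2}\log\frac{v_1}{v_2}+r\sum_{i=1}^d\log\frac{rv_2}{\Gamma_i}\\
&\le\left(dr-\frac{r^2}{2}\right)\log\frac T{d^3}+r(d-k)\log d+O(d^2).
\end{align*}
The second line uses $\|B\|_2\le1$, $rv_2/\gamma\le6$, and $Tv_2=6d$. If $r=k$, the two main terms sum to $g(k)\le\Lambda_2$. Otherwise $r\le d/4$, and their sum is at most $dr\log(T/d^2)\le g(d/2)\le\Lambda_2$. The law of $Y_0$ depends only on $d$, $T$, and $r$, and mixing uniformly over $r$ costs at most $\log d$.
\end{proof}

It remains to compare the error terms with $\Lambda_1$ and $\Lambda_2$.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Suppose first that $T/(d^3\log d)\to0$. Let $r_\star\coloneqq\sqrt{T/(2dL)}$. Considering $T\le d^2$ and $T>d^2$ separately shows that $r_\star/d\to0$. Choosing $r=\min\{k,r_\star\}$ in \eqref{eq_lambda1} gives $\Lambda_1\le\sqrt{2dTL}$. Choosing $k=\lceil\sqrt{dr_\star}\rceil$ and using the AM--GM inequality gives
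\[
\Lambda_1\ge\sqrt{2(d-k)TL}-\frac{T}{2k}=(1-o(1))\sqrt{2dTL}.
\]
Since $L\to\infty$, the errors in the first claims of Theorems~\ref{thm_lower} and~\ref{thm_upper} are $o(\Lambda_1)$.

Suppose next that $T/(d^3\log d)\to\tau\in(0,\infty)$, so that $L/\log d\to1$. The inner minimum in the definition of $\varphi$ equals
\[
\psi(y,\tau)\coloneqq\begin{cases}y(1-y),&\text{if }\tau\ge2y^2(1-y),\\ \sqrt{2\tau(1-y)}-\tau/(2y),&\text{otherwise},\end{cases}
\]
which is continuous on $[0,1]\times(0,\infty)$. Rescaling \eqref{eq_lambda1} gives
\[
\Lambda_1=d^2L\,\max_k\psi\left(\frac kd,\frac{T}{d^3L}\right)=(\varphi(\tau)+o(1))\,d^2\log d .
\]
The errors are $O(\sqrt{dT}\log L)=o(d^2\log d)$. Taking $y$ small shows that $\varphi(\tau)>0$. Since $\psi(y,\tau)\le y(1-y)$, taking $y=1/2$ shows that $\varphi(\tau)=1/4$ for $\tau\ge1/4$.

In the last case, use the second claims of the two theorems. Their errors are $o(\Lambda_2)$, because $\Lambda_2\ge g(d/2)\ge(d^2/12)\log T$.
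\end{proof}

\section{An Algorithm That Outperforms Every Prior State}

This section proves Theorem~\ref{thm_barrier}. We adapt the upper barrier of \citet{Batson2012}, whose relation to regret minimization was identified by \citet{AllenZhu2015}. We weight the barrier by a reference state $\sigma$, as in the variational formula for fidelity of \citet{Alberti1983}. The regret then scales with the distance from $\sigma$.

\begin{lemma}\label{lem_local}
Let $0<\beta\le\sqrt2$, and let $\sigma\in\D_d$ satisfy $\sigma\ge\frac{\beta^2}{9d}I_d$. There is an algorithm such that, for every sequence and every $\rho\in\D_d$ with $\|\sqrt\rho-\sqrt\sigma\|_2\le\beta$,
\[
\sum_{t=1}^T\log\frac{\tr(A_t\rho)}{\tr(A_t\rho_t)}\le4\beta\sqrt{dT}+4\beta^2d .
\]
\end{lemma}

\begin{proof}
Define $\eta\in(0,1)$ by $\eta/(1-\eta)=2\beta\sqrt{d/T}$, and let $c_0\coloneqq4d/\eta$. For Hermitian $G$, set
\[
\Phi(G)\coloneqq\min\left\{u+c^2\tr\left[\sigma(uI_d-G)^{-1}\right]-(2-\beta^2)c\ :\ uI_d>G,\ c\ge c_0\right\}.
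\]
The minimum is attained. Indeed, the objective diverges as $u$ approaches the largest eigenvalue of $G$, because $\sigma>0$. Moreover, with $y=u-\tr(\sigma G)>0$, Jensen's inequality and $2c\le y+c^2/y$ bound it from below by $\tr(\sigma G)+(\beta^2/2)(y+c^2/y)$.

Let $(u,c)$ be a minimizer, and let $N=(uI_d-G)^{-1}$. The optimality conditions are
\[
c^2\tr(\sigma N^2)=1,\qquad2c\tr(\sigma N)\ge2-\beta^2 .
\]
They imply $\tr[\sigma(cN-I_d)^2]\le\beta^2$. By the assumption on $\sigma$, we get $\|cN-I_d\|_2^2\le9d$, and hence $\tr N\le4d/c\le\eta$.

The algorithm starts from $G_0=0$. In round $t$, it computes $c$ and $N$ for $G=G_{t-1}$, plays
\[
\rho_t\coloneqq(1-\tr N)\,c^2N\sigma N+N\in\D_d,
\]
and sets $G_t\coloneqq G_{t-1}+X_t$, where $X_t\coloneqq A_t/\tr(A_t\rho_t)$.

Write $p=\tr(X_tN)$ and $q=c^2\tr(X_tN\sigma N)>0$. The identity $\tr(X_t\rho_t)=1$ reads $(1-\tr N)q=1-p$, so $p<1$. Since $0\le N^{1/2}X_tN^{1/2}\le pI_d$, the matrix $uI_d-G_t=N^{-1}-X_t$ is positive definite, and
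\[
(N^{-1}-X_t)^{-1}\le N+\frac{NX_tN}{1-p}.
\]
Using the same pair $(u,c)$ for $G_t$, we obtain
\[
\Phi(G_t)-\Phi(G_{t-1})\le\frac{q}{1-p}=\frac1{1-\tr N}\le\frac1{1-\eta}.
\]
The choice $u=c=c_0$ shows that $\Phi(0)\le c_0\beta^2$.

Finally, take $u$, $c$, and $N$ for $G=G_T$. The assumption on $\rho$ means that $2\tr(\sqrt\rho\sqrt\sigma)\ge2-\beta^2$. Thus
\[
0\le\left\|N^{-1/2}\sqrt\rho-cN^{1/2}\sqrt\sigma\right\|_2^2\le\Phi(G_T)-\tr(G_T\rho).
\]
Since $\log y\le y-1$, we conclude that
\[
\sum_{t=1}^T\log\tr(X_t\rho)\le\tr(G_T\rho)-T\le\frac{4d\beta^2}{\eta}+\frac{T\eta}{1-\eta}=4\beta\sqrt{dT}+4\beta^2d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_barrier}]
With $\sigma=I_d/d$ and $\beta=\sqrt2$, Lemma~\ref{lem_local} covers every comparator. For $T\ge d$, its bound is $4\sqrt{2dT}+8d\le14\sqrt{dT}$.

For $T\ge d^3$, take $\beta=\sqrt{d^3/T}\le1$. Given $\rho\in\D_d$, let $\tilde\rho\coloneqq(1-\beta^2/9)\rho+\beta^2I_d/(9d)$. Then $\tr(\sqrt\rho\sqrt{\tilde\rho})\ge1-\beta^2/9$, so $\|\sqrt\rho-\sqrt{\tilde\rho}\|_2\le\beta/2$. The matrices $\sqrt{\tilde\rho}$ lie in the unit ball of a $d^2$-dimensional real space. They therefore contain a $\beta/2$-net of size at most $(5/\beta)^{d^2}$.

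Run the algorithm of Lemma~\ref{lem_local} for each $\sqrt\sigma$ in the net. Play the average of the predictions, weighting each algorithm by the product of its past values of $\tr(A_s\rho_s)$. The corresponding product for the combined algorithm is the average of the individual products. Every comparator is covered by some member of the net, so the regret is at most
\[
d^2\log\frac5\beta+4d^2+4d\le\frac{d^2}{2}\log\frac T{d^3}+10d^2 .\qedhere
\]
\end{proof}

\section{Confidence Sequences for Matrix Means}

Let $\xi_1,\xi_2,\dots$ be random elements of $\D_d$ with $\E[\xi_t\mid\xi_1,\dots,\xi_{t-1}]=\mu^\natural$. Suppose that a single OLQS algorithm has regret at most $\kappa_t$ after $t$ rounds, for every $t$. \citet[Corollary 4.4]{Li2026} showed that, with probability at least $1-\alpha$, the mean $\mu^\natural$ belongs to all of the sets
\begin{equation}\label{eq_cs}
\left\{\mu\in\D_d:\ \max_{\rho\in\D_d}\sum_{s=1}^t\log\tr\left(\mu^{-1/2}\xi_s\mu^{-1/2}\rho\right)<\kappa_t+\log\frac1\alpha\right\},
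\end{equation}
where inverses are taken on the support. They used $\kappa_t=\log\binom{t+d^2-1}{t}$. This is the case $r=d$ of the following explicit bound, proved in Appendix~\ref{app_explicit}.

\begin{proposition}\label{prop_explicit}
For $1\le r\le d$ and every $t$, Exponential Weights with prior $\pi_r$ has regret at most $\log\binom{t+dr-1}{t}+t\varepsilon_{r,d}$ after $t$ rounds.
\end{proposition}

Mixing uniformly over $r$ gives the following.

\begin{corollary}
The sets \eqref{eq_cs} form a $(1-\alpha)$-confidence sequence for $\mu^\natural$ with
\[
\kappa_t=\log d+\min_{1\le r\le d}\left\{\log\binom{t+dr-1}{t}+t\varepsilon_{r,d}\right\}.
\]
\end{corollary}

When $d\ll t\ll d^3\log d$, the choice $r=\lceil\sqrt{t/(d\log(t/d))}\rceil$ gives $\kappa_t\le(1+o(1))\sqrt{dt\log(t/d)}$. At $t=d^2$, for example, the leading term of the threshold falls from $(2\log2)\,d^2$ to $d^{3/2}\sqrt{\log d}$. By Theorem~\ref{thm_main}, no worst-case regret bound for a prior state can improve the leading term in this range.

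\section{Concluding Remarks}

In high dimension, Exponential Weights with a suitable prior is asymptotically as good as conditioning any quantum state. Both can be worse than the minimax regret by a factor of order $\log d/\log\log d$. The classical equivalence between optimal prediction and conditioning therefore does not extend to OLQS.

Two questions remain. First, \eqref{eq_condition} defines a valid algorithm whenever $\Omega$ has unit trace and is non-negative on tensor products of positive semidefinite matrices. This allows $\Omega$ to be an entanglement witness. Our lower bound uses positivity of $\Omega$ only in the last step of \eqref{eq_dual}, and we do not know whether a witness can attain the minimax rate. Second, Exponential Weights with a learning rate other than $1$ is not in general of the form \eqref{eq_condition}, and our lower bound does not cover it.

\section*{AI Disclosure}
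This paper, including its proofs, was written by an AI system. The proofs have not been refereed or formally verified.

\appendix

\section{Proof of Lemma~\ref{lem_change}}\label{app_change}

Write $\rho'\coloneqq\E[YY^*]=\rho+(r/T)I_d$. Fix a vector $w$ with $w^*\rho'w=1$, and let $p\coloneqq w^*\Gamma w\in(0,1]$. Then $\|B^*w\|_2^2$ is distributed as $(1-p)\zeta$. Here $\zeta=1$ if $r\ge k$, and otherwise $\zeta$ is $k/r$ times a $\mathrm{Beta}(r,k-r)$ variable. The expected logarithm of this beta variable is $-\sum_{j=r}^{k-1}1/j$. In both cases,
\[
\E\log\zeta=-\varepsilon_{r,k}.
\]

Conditionally on $B$, the variable $\|Y^*w\|_2^2$ is a scaled noncentral chi-squared variable. It is distributed as $p/r$ times a gamma variable of unit scale and shape $r+J$, where $J$ is Poisson with mean $m=r(1-p)\zeta/p$. The identity $m\,\E F(J+1)=\E[JF(J)]$ gives
\[
m\,\E\frac1{r-1+J}=\E\frac{J}{r-2+J}\le1-(r-2)\,\E\frac1{r-1+J}.
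\]
A gamma variable of shape $n>1$ has expected reciprocal $1/(n-1)$. Consequently,
\[
\E\left[\|Y^*w\|_2^{-2}\,\middle|\,B\right]\le\frac{r/p}{m+r-2}=\frac1{(1-p)\zeta+p(1-2/r)} .
\]
By Jensen's inequality, concavity of the logarithm, and $r\ge4$,
\[
\E\log\|Y^*w\|_2^2\ge(1-p)\,\E\log\zeta+p\log\left(1-\frac2r\right)\ge-\varepsilon_{r,k}-\frac4r\,w^*\Gamma w .
\]

The matrix $A_t/\tr(A_t\rho')$ is a convex combination of matrices $ww^*$ with $w^*\rho'w=1$. Using concavity again, and then $\rho'\ge\rho$, we get
\[
\E\log\tr(A_tYY^*)\ge\log\tr(A_t\rho)-\varepsilon_{r,k}-\frac4r\cdot\frac{\tr(A_t\Gamma)}{\tr(A_t\rho)} .
\]
First-order optimality of $\rho$ over $\D_d$ states that $\sum_tA_t/\tr(A_t\rho)\le TI_d$. Hence
\[
\sum_{t=1}^T\frac{\tr(A_t\Gamma)}{\tr(A_t\rho)}\le T\tr\Gamma\le Td\gamma+dr .
\]
In addition, $T\,\E\log\|Y\|_2^2\le T\log(1+dr/T)\le dr$. Let $S(Y)\coloneqq\sum_t\log\tr(A_tYY^*/\|Y\|_2^2)$. Since $4d\le dr$, these bounds combine to give
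\[
\E S(Y)\ge\sum_{t=1}^T\log\tr(A_t\rho)-T\varepsilon_{r,k}-\frac{4Td\gamma}{r}-2dr .
\]

For Exponential Weights, $\sum_t\log\tr(A_t\rho_t)=\log\E\,\eu^{S(Y_0)}$. The Gibbs variational inequality $\log\E\,\eu^{S(Y_0)}\ge\E S(Y)-\KL(Y,Y_0)$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop_explicit}}\label{app_explicit}

We start with the postselection argument of \citet{Christandl2009}. The measure $\pi_r$ is the law of the partial trace of $xx^*$ over $\C^r$, where $x$ is a uniform unit vector in $\C^d\otimes\C^r$. The average of $(xx^*)^{\otimes t}$ is the projection onto the symmetric subspace, divided by its dimension $\binom{t+dr-1}{t}$. This projection dominates $(yy^*)^{\otimes t}$ for every unit vector $y$. Taking partial traces gives
\[
\omega^{\otimes t}\le\binom{t+dr-1}{t}\int\sigma^{\otimes t}\,\du\pi_r(\sigma)
\]
for every $\omega\in\D_d$ of rank at most $r$. The regret against any such $\omega$ is thus at most $\log\binom{t+dr-1}{t}$.

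Given $\rho\in\D_d$, let $W\coloneqq(d/r)\sqrt\rho\,UU^*\sqrt\rho$ for a Haar-random isometry $U\in\C^{d\times r}$. As in Appendix~\ref{app_change}, the beta distribution and concavity of the logarithm give
\[
\E\log\tr(A_sW)\ge\log\tr(A_s\rho)-\varepsilon_{r,d}.
\]
Moreover, $\E\log\tr W\le\log\E\tr W=0$. Some realization of $\omega=W/\tr W$, which has rank at most $r$, therefore satisfies
\[
\sum_{s=1}^t\log\tr(A_s\omega)\ge\sum_{s=1}^t\log\tr(A_s\rho)-t\varepsilon_{r,d}.
\]
Adding the two bounds proves the proposition. \qed

\end{document}
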